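# Reaching the Limit of Minibatching in a Single Pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minibatching lets stochastic gradient descent (SGD) reach the optimal learning error in fewer sequential steps. We determine how few steps any gradient method can take, for least squares under source and capacity conditions with exponents $r$ and $\nu$. With $s=2r+1$, the smallest worst-case excess risk achievable from $n$ samples and $T$ minibatch gradients is of order
$$n^{-\frac{s}{s+\nu}}+T^{-s(2+1/\nu)},$$
with no logarithmic factors. The lower bound holds for every randomized method and any number of passes. The upper bound is attained in one pass, does not saturate, and covers the hard problems on which SGD uses many passes. The optimal number of steps is at most the cube root of the number used by tail-averaged SGD.

## 1 Introduction

The gradients in a minibatch can be computed in parallel, so the running time of SGD is largely set by its number of steps. For a fixed amount of data, larger batches mean fewer steps, until a *critical minibatch size* is reached and the learning error starts to degrade. This threshold has been studied in convex optimization [CSSS11], in finite-dimensional regression [JKKNS18] and in the training of language models [Z+25].

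In nonparametric least squares, the benchmark is the minimax rate under source and capacity conditions [CD07]. It corresponds to a regularization level $\lambda_n=n^{-1/(2r+1+\nu)}$. One-pass averaged SGD reaches this rate for a limited range of $r$ [DB16], and multipass minibatch SGD was analyzed in [LR17]. Our starting point is the work of Mücke, Neu and Rosasco [MNR19]. They showed that tail averaging removes the saturation in $r$, and that one pass with $1/\lambda_n$ steps and batches of size $n\lambda_n$ is optimal for all $r\ge0$. For *hard* problems, where $1/\lambda_n>n$, SGD reaches the minimax rate through multiple passes [PRB18].

Momentum reduces the number of full-batch steps to $\lambda_n^{-1/2}$ [PR19], and its interplay with minibatching remains under study [CDF26, MMNK26]. With exact gradients, conjugate gradients and related methods are faster still when the spectrum decays [NP84, VY22, L+23]. To our knowledge, the number of steps that learning from minibatches requires, over all algorithms, was not known. Nor was it known whether revisiting the data can lower it.

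In this paper we answer both questions. The number of steps is of order
$$\lambda_n^{-\frac{\nu}{1+2\nu}}\le\lambda_n^{-1/3}.$$
We give a one-pass method that reaches the minimax rate in this many steps, at the arithmetic cost of one pass of SGD. It works under the assumptions of [MNR19], and also on the hard problems for which [PRB18] proves multipass SGD optimal. We then show that no method does better, however it chooses its iterates and batches. Both results extend to methods that evaluate several gradients per step.

Section 2 describes the problem and the methods we allow. Section 3 explains where the exponent comes from and introduces the algorithm. Section 4 states and discusses the results. The appendices contain the proofs.

## 2 Least Squares Learning with Minibatch Gradients

### 2.1 Least squares learning

Let $(X,Y)$ take values in $\mathcal H\times\mathbb R$, where $\mathcal H=\ell^2$. We want to minimize $\mathbb E(Y-\langle w,X\rangle)^2$ over $w\in\mathcal H$, given $n$ independent samples $(x_i,y_i)$. Put
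$$\Sigma=\mathbb E[X\otimes X],\qquad h=\mathbb E[YX],\qquad \Sigma_\lambda=\Sigma+\lambda I,\qquad \mathcal N(\lambda)=\operatorname{Tr}[\Sigma_\lambda^{-1}\Sigma].$$
Fix $r>-1/2$, write $s=2r+1$ and $\alpha=\min\{s,1\}$, and fix $\nu\in(0,\alpha]$.

**Assumption 1 (boundedness).** Almost surely $\|X\|\le1$, $|Y|\le1$ and $\|\Sigma^rX\|\le1$.

**Assumption 2 (source).** $h=\Sigma^{1+r}v_*$ for some $v_*$ with $\|v_*\|\le1$.

**Assumption 3 (capacity).** $\mathcal N(\lambda)\le\lambda^{-\nu}$ for all $\lambda>0$.

We denote this class of distributions by $\mathcal P$. Other constants in the assumptions are handled by rescaling $X$ and $Y$.

For $r\ge0$, the last condition of Assumption 1 follows from the first, and Assumption 2 says that $w_*=\Sigma^rv_*$ is a minimizer. This is the setting of [MNR19]. For $r<0$, a minimizer need not exist. The last condition of Assumption 1 then means $X=\Sigma^{-r}X'$ with $\|X'\|\le1$, which is the embedding condition under which [PRB18] obtains optimal rates.

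In all cases the excess risk is
$$\mathcal E(w)=\|\Sigma^{1/2}w-\Sigma^{s/2}v_*\|^2,\qquad\text{and}\qquad \mathcal E(0)\le1 .$$
Let $w_\lambda=\Sigma_\lambda^{-1}h$ and $\|u\|_\lambda^2=\langle u,\Sigma_\lambda u\rangle$. Spectral calculus gives, almost surely,
$$\langle X,\Sigma_\lambda^{-1}X\rangle\le\lambda^{-\alpha},\qquad |\langle w_\lambda,X\rangle|=|\langle\Sigma_\lambda^{-1}\Sigma v_*,\Sigma^rX\rangle|\le1,\qquad\|w_\lambda\|_\lambda\le1.\tag{1}$$
By the first inequality, Assumption 3 always holds with $\nu=\alpha$, so requiring $\nu\le\alpha$ loses nothing. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $r$ and $\nu$.

### 2.2 Learning with minibatch gradients

The gradient at $w$ on a batch $B$ of indices is
$$g_B(w)=\frac1{|B|}\sum_{i\in B}(\langle w,x_i\rangle-y_i)\,x_i .$$
A *gradient method with $T$ steps and width $m$* chooses, at each step, up to $m$ pairs $(w,B)$ and receives the vectors $g_B(w)$. It then returns some $\hat w\in\mathcal H$. Its choices may be arbitrary measurable functions of the earlier answers and of a random seed. The usual case is $m=1$, which includes SGD with any step-sizes and averaging, momentum, Adam and quasi-Newton methods.

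The method makes *one pass* if each step uses a single batch, disjoint from all earlier batches. We study
$$\mathcal R(n,T,m)=\inf_{\text{methods}}\ \sup_{\mathcal P}\ \mathbb E\,\mathcal E(\hat w),$$
where the infimum allows any number of passes.

A query enters only through its predictions $\langle w,x_i\rangle$. In infinite dimension we therefore allow any sequence $w$ for which these series converge almost surely. This admits a sequence $\omega$ of independent standard normal variables, which in kernel terms is a draw from the associated Gaussian process. In finite dimension the convention plays no role.

## 3 An appetizer: What Can $T$ Gradients Resolve?

Suppose first that all iterates are linear combinations of earlier gradients, with coefficients fixed in advance. This covers every predetermined choice of step-sizes, momentum and averaging. Take the one-dimensional problem $X=\sigma^{1/2}$, $Y=\sigma^{s/2}$ with $\sigma\le1$, which belongs to $\mathcal P$. The excess risk is $\sigma^sp(\sigma)^2$ for a polynomial $p$ of degree at most $T$ with $p(0)=1$. The extremal property of Chebyshev polynomials gives
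$$\max_{(2T)^{-2}\le\sigma\le1}|p(\sigma)|\ge\Big(\frac{2T-1}{2T+1}\Big)^T\ge\frac13 .\tag{2}$$
This classical argument shows that such methods have worst-case risk $\gtrsim T^{-2s}$. They need $T\gtrsim\lambda^{-1/2}$ steps to reach the risk $\lambda^s$.

An adaptive method can spend some steps learning $\Sigma$. Heuristically, $\mathcal N(\mu)\le\mu^{-\nu}$ gradients reveal $\Sigma_\mu$ up to a constant factor. With this preconditioner, the problem regularized at level $\lambda$ has condition number about $\mu/\lambda$, and momentum solves it in $\sqrt{\mu/\lambda}$ steps. Balancing the two costs gives
$$\mu^{-\nu}=\sqrt{\mu/\lambda}=\lambda^{-\frac\nu{1+2\nu}}.$$

Turning this count into a one-pass method raises three difficulties.

1. On hard problems, the sampling noise in a gradient can hide the eigenvalues near $\mu$. We therefore lower the level of the preconditioner gradually, using each preconditioner to whiten the queries for the next.
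2. Each gradient sees only $n/T$ points, while the final variance must be that of $n$ points. We obtain this by averaging the accelerated iterates.
3. The preconditioner does not commute with $\Sigma$, so the spectral argument by which tail averaging beats saturation no longer applies. We instead follow the path $\lambda\mapsto w_\lambda$ and extrapolate it to zero. Extrapolation also gives starting points accurate enough to avoid a logarithmic loss.

### 3.1 The algorithm

The inputs are a batch size $b$, a width $m$ and a level $\lambda=4^{-J}$ with $J\ge1$. Put $\lambda_j=4^{-j}$ for $j\in\mathbb Z$ and $q=\lceil s/2\rceil$. Let $K$ be a large integer depending only on $r,\nu$. Let $L$ be the smallest power of two such that
$$L\ge\max\big\{J,\ (m\lambda^\nu)^{-\frac1{1+2\nu}}\big\},\tag{3}$$
and put $J_0=J-\log_2L$. Then $0\le J_0\le J$ and $\lambda_{J_0}=\lambda L^2$. Every step uses a fresh batch of size $b$, and $g$ denotes the gradient on the current batch.

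**Preconditioning.** Set $P_0=I$. For $j=0,\dots,J_0-1$, draw $k_j=\lceil K(\lambda_j^{-\nu}+J)\rceil$ independent standard Gaussian sequences $\omega_i$. Using $m$ queries per step, compute
$$z_i=\lambda P_j^{-1/2}g\big(\lambda^{-1}P_j^{-1/2}\omega_i\big),\qquad P_{j+1}=\lambda_{j+1}I+P_j^{1/2}\Big(\frac1{k_j}\sum_{i}z_i\otimes z_i\Big)^{1/2}P_j^{1/2}.\tag{4}$$
Each $P_j$ is a multiple of the identity plus an operator of finite rank, so the queries are well defined.

**Averaging.** Set $\hat w_j=0$ for $j\le0$. Let $\pi_j$ be the $\mathcal H$-valued polynomial of degree less than $q$ with
$$\pi_j(\lambda_{j-i})=\hat w_{j-i},\qquad i=1,\dots,q.$$
For $j=1,\dots,J$, put $Q_j=4P_{\min\{j,J_0\}}$ and $N_j=K2^{\max\{j-J_0,0\}}$. Starting from $u_0=v_0=\pi_j(\lambda_j)$, compute
$$v_{t+1}=u_t-Q_j^{-1}\big(g(u_t)+\lambda_ju_t\big),\qquad u_{t+1}=2v_{t+1}-v_t,\qquad\hat w_j=\frac1{N_j}\sum_{t=0}^{N_j-1}u_t.\tag{5}$$

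**Extrapolation.** Return $\hat w=\pi_{J+1}(0)$ if this vector has norm at most $1/\lambda$, and $\hat w=0$ otherwise.

The ingredients have precedents. Recursion (5) is a preconditioned form of the averaged accelerated iteration of [DFB17]. Low-rank preconditioning is used in [MB17, FTU23], refinement along decreasing regularization levels in [RCCR18], and the square root of a gradient covariance in [DHS11]. Richardson extrapolation of ridge regression is studied in [B21].

## 4 Main Results and Discussion

We begin with a bound for any level and any sufficiently large batch size.

**Theorem 1.** *Let Assumptions 1–3 hold. There are $K$ and $J_*$, depending only on $r,\nu$, such that the following holds whenever $J\ge J_*$ and $b\ge KJ\lambda^{-\alpha}$. The algorithm makes one pass, takes $O(L)$ steps, and satisfies*
$$\mathbb E\,\mathcal E(\hat w)\lesssim\lambda^{s}+\frac{\lambda^{-\nu}}{bL}.$$

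The proof is in Appendix E. The first term is an approximation error without saturation. The second is the variance of ridge regression on $bL$ points, a constant fraction of all the points used. The next result shows that the number of steps cannot be reduced.

**Theorem 2.** *Let $n,T,m\ge1$. For every gradient method with $T$ steps and width $m$, there is a distribution in $\mathcal P$, with $Y$ a linear function of $X$, on which*
$$\mathbb E\,\mathcal E(\hat w)\gtrsim\big(T^2(mT)^{1/\nu}\big)^{-s}.$$

The proof is in Appendix F. Together, the two theorems determine the minimax risk.

**Corollary 1.** *There is a constant $C$, depending only on $r,\nu$, such that if $m=1$ or $T\ge C\log(2m)$, then for all $n$*
$$\mathcal R(n,T,m)\asymp n^{-\frac s{s+\nu}}+\big(T^2(mT)^{1/\nu}\big)^{-s}.$$
*This order is attained in one pass. In particular:*

*(a) For $m=1$, the number of steps necessary and sufficient for the rate $n^{-s/(s+\nu)}$ is of order*
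$$T_n=n^{\frac{\nu}{(1+2\nu)(2r+1+\nu)}}.$$

*(b) For $m=1$, the largest batch size with which one pass can attain this rate is of order $n/T_n$.*

*(c) For general $m$, the number of steps is of order $T_n\,m^{-1/(1+2\nu)}$, up to an additive $O(\log n)$.*

The proof is in Appendix G. We now compare these results with earlier work.

**The critical minibatch size.** The table lists numbers of steps for reaching the minimax rate at width one.

| Problem | SGD [MNR19, PRB18] | Fixed coefficients, lower bound (2) | Optimal |
|---|---|---|---|
| general | $\lambda_n^{-1}$ | $\lambda_n^{-1/2}$ | $\lambda_n^{-\nu/(1+2\nu)}$ |
| $r=0,\ \nu=1$ | $n^{1/2}$ | $n^{1/4}$ | $n^{1/6}$ |
| $r=\nu=1/2$ | $n^{2/5}$ | $n^{1/5}$ | $n^{1/10}$ |
| $s=\nu=1/6$ | $n^{3}$ | $n^{3/2}$ | $n^{3/8}$ |

For $r=\nu=1/2$, the case simulated in [MNR19], the critical minibatch size grows from $n^{3/5}$ to $n^{9/10}$. The dependence on capacity is also reversed. At fixed $r\ge0$, a smaller $\nu$ makes SGD take more steps, whereas the exponent of $T_n$ tends to zero with $\nu$.

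**The role of multiple passes.** For the best gradient method, further passes improve neither the rate nor the number of steps. This is so even on hard problems, where $s+\nu<1$. When $s+\nu<1/2$, inequality (2) shows that every one-pass method with fixed coefficients is suboptimal, since it has $T\le n$. Our method still needs only $T_n\le n^{1/(2+4\nu)}$ steps, up to a constant.

**Computational cost.** Take $m=1$ and data in $\mathbb R^D$. The finite-rank parts of the preconditioners have total rank $O(T_n)$. Building and applying them costs $O(DT_n^2)$ operations, and $T_n^2\le n$. The total cost is therefore $O(nD)$, as for one pass of SGD.

**Comparison to exact gradients.** The exponent $s(2+1/\nu)$ is that of conjugate gradients on a noiseless quadratic with power-law spectrum, for which [VY22] gives a matching lower bound. For exact gradients, [L+23] obtains related upper and lower bounds over randomized methods, up to logarithmic factors. Kernel conjugate gradients attain optimal learning rates [BK16], but use the whole sample at every step. Theorem 1 shows that the noiseless exponent can be reached with optimal variance when every step sees different data.

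**Scope of the lower bound.** A lower bound for exact gradients does not imply Theorem 2, because minibatches carry other information. A batch of size one, for instance, can reveal a data point. Our proof builds on the conditioning idea of [BHSW20]. It allows each query to return all predictions $\langle w,x_i\rangle$ together with any chosen linear combination of the $x_i$. It therefore also covers reweighted samples, other loss functions and Hessian-vector products.

**Limitations.** As in [MNR19], the tuning uses $r$ and $\nu$. We have not optimized the constants, which are large. At width one the method stores $O(T_n)$ vectors, and we do not know whether this much memory is necessary in one pass.

## A Analysis

The upper bound has three independent parts. Appendix B bounds the error of extrapolating the exact regularization path. Appendix C shows that $P_j$ is comparable to $\Sigma_{\lambda_j}$. Appendix D shows that one run of (5) contracts its initial error and adds only the optimal variance. Appendix E combines the three.

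The lower bound, in Appendix F, hides the solution in the kernel of an almost square Gaussian matrix. The concentration inequalities we cite are stated in Appendix H as (H1)–(H4).

## B Spectral Filtering Properties of Extrapolation

Let $\pi_j^*$ be the polynomial of degree less than $q$ with $\pi_j^*(\lambda_{j-i})=w_{\lambda_{j-i}}$ for $i=1,\dots,q$. The values of such a polynomial at $0$ and at $\lambda_j$ are linear combinations of its values at the nodes. By scale invariance, the weights depend only on $q$. Let $\Lambda$ bound the sum of their absolute values in both cases.

**Lemma 1 (Filter).** *For every $j$,*
$$\|\pi_j^*(\lambda_j)-w_{\lambda_j}\|_{\lambda_j}^2\le\lambda_{j-q}^s,\qquad\mathcal E(\pi_j^*(0))\le\lambda_{j-q}^s .$$

*Proof.* For $\sigma\ge0$, let $p_\sigma$ interpolate $x\mapsto1/(\sigma+x)$ at the same nodes, so that $\pi_j^*(x)=p_\Sigma(x)h$. The polynomial $1-(\sigma+x)p_\sigma(x)$ has degree at most $q$, vanishes at the nodes and equals one at $x=-\sigma$. It therefore equals
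$$\rho_x(\sigma)=\prod_{i=1}^q\frac{\lambda_{j-i}-x}{\lambda_{j-i}+\sigma}.$$
Put $a=\lambda_{j-q}$. For $x\in\{0,\lambda_j\}$ we have $0\le\rho_x(\sigma)\le(a/(a+\sigma))^q$. Since $q\ge s/2$, this gives $\sigma^{s/2}\rho_x(\sigma)\le a^{s/2}$. The two quantities in the statement are the squared norms of
$$\Sigma_{\lambda_j}^{-1/2}\Sigma^{1/2}\,\rho_{\lambda_j}(\Sigma)\Sigma^{s/2}v_*\qquad\text{and}\qquad\rho_0(\Sigma)\Sigma^{s/2}v_* ,$$
so both are at most $a^s$. ∎

## C Bounds for the Preconditioner

Call $P_j$ *accurate* if $\frac12\Sigma_{\lambda_j}\preceq P_j\preceq\frac32\Sigma_{\lambda_j}$. Since $\|\Sigma\|\le1$, the operator $P_0=I$ is accurate.

**Proposition 1.** *If $K$ and $J$ are large enough and $b\ge KJ\lambda^{-\alpha}$, then $P_0,\dots,P_{J_0}$ are all accurate with probability at least $1-\lambda^{s+2}$.*

*Proof.* Condition on the construction up to an accurate $P=P_j$. Write $\mu=\lambda_j\in[\lambda,1]$, $k=k_j$ and $\varepsilon=10^{-4}$. Below, $c>0$ is an absolute constant. Put $\tilde X=P^{-1/2}X$ and $A=P^{-1/2}\Sigma P^{-1/2}$. By accuracy and (1),
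$$\|A\|\le2,\qquad\operatorname{Tr}A\le2\mu^{-\nu},\qquad\|\tilde X\|^2\le2\mu^{-\alpha}.$$
Let $\hat A_i$ be the average of $\tilde x\otimes\tilde x$ over the batch used for the $i$-th query, and let $E_i=\hat A_i-A$. Then (4) reads
$$z_i=A\omega_i+E_i\omega_i-f_i,$$
where $f_i$ is $\lambda$ times the batch average of $y\tilde x$. In particular $\|f_i\|\le\sqrt{2\lambda}\le\varepsilon$ for large $J$.

*The batches.* Apply (H1) to the operators $\tilde x\otimes\tilde x-A$ of one batch, with $t=\varepsilon b$, $R=2\mu^{-\alpha}$ and $V=2b\mu^{-\alpha}(A+e\otimes e)$, where $e$ is any unit vector. Since $\operatorname{Tr}V/\|V\|\le3\mu^{-\nu}$,
$$\mathbb P(\|E_i\|>\varepsilon)\le24\mu^{-\nu}e^{-cb\mu^\alpha}.$$
Chernoff's bound gives $\mathbb P(\operatorname{Tr}\hat A_i>4\mu^{-\nu})\le e^{-b\mu^\alpha/3}$. Condition on batches for which none of these events occurs. Then
$$\|E_i\|\le\varepsilon,\qquad\operatorname{Tr}E_i^2\le\varepsilon(\operatorname{Tr}\hat A_i+\operatorname{Tr}A)\le6\varepsilon\mu^{-\nu}\le\varepsilon^2k$$
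for large $K$. The $\omega_i$ remain independent standard Gaussian sequences.

*The Gaussian queries.* Let $Z_0,Z_1,Z_2:\mathbb R^k\to\mathcal H$ have columns $A\omega_i/\sqrt k$, $E_i\omega_i/\sqrt k$ and $-f_i/\sqrt k$, respectively. Clearly $\|Z_2\|\le\varepsilon$.

The vectors $A\omega_i$ have covariance $A^2$, of norm at most $4$ and trace at most $4\mu^{-\nu}$. By (H2), for large $K$, we have $\|Z_0Z_0^*-A^2\|\le\varepsilon$ with probability at least $1-e^{-ck}$. On this event $\|Z_0\|\le3$.

For a fixed unit vector $a\in\mathbb R^k$, the vector $Z_1a$ is Gaussian with covariance $k^{-1}\sum_ia_i^2E_i^2$. This covariance has trace at most $\varepsilon^2$ and norm at most $\varepsilon^2/k$. Gaussian concentration gives $\mathbb P(\|Z_1a\|>4\varepsilon)\le e^{-9k/2}$. A union bound over a $\frac12$-net of the sphere, of size at most $5^k$, gives $\|Z_1\|\le8\varepsilon$ with probability at least $1-e^{-k}$.

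*Conclusion.* Let $Z=Z_0+Z_1+Z_2$ and $S=ZZ^*=k^{-1}\sum_iz_i\otimes z_i$. On the events above,
$$\|S-A^2\|\le\varepsilon+54\varepsilon+81\varepsilon^2\le\tfrac1{144},\qquad\text{hence}\qquad\|S^{1/2}-A\|\le\|S-A^2\|^{1/2}\le\tfrac1{12}.$$
Since $P_{j+1}-\Sigma_{\mu/4}=P^{1/2}(S^{1/2}-A)P^{1/2}$, we obtain
$$\pm(P_{j+1}-\Sigma_{\mu/4})\preceq\tfrac1{12}P\preceq\tfrac18\Sigma_\mu\preceq\tfrac12\Sigma_{\mu/4}.$$
Thus $P_{j+1}$ is accurate.

Finally, $KJ\le k\le4K/\lambda$ and $b\mu^\alpha\ge KJ$. The total failure probability over all levels is therefore at most $J(2+100K\lambda^{-2})e^{-cKJ}$. As $\lambda=4^{-J}$, this is at most $\lambda^{s+2}$ for large $K$. ∎

## D Bounds for the Averaged Recursion

**Proposition 2.** *Let $\mu>0$, $2\Sigma_\mu\preceq Q\preceq\kappa\Sigma_\mu$ and $b\ge10\mu^{-\alpha}$. Run (5) with $(Q,\mu,N)$ in place of $(Q_j,\lambda_j,N_j)$, from a fixed $u_0=v_0$. The average $\bar u$ satisfies*
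$$\mathbb E\|\bar u-w_\mu\|_\mu^2\le\frac{2\kappa}{N^2}\|u_0-w_\mu\|_\mu^2+\frac{40\,\mathcal N(\mu)}{Nb}.$$

*Proof.* Put $A=Q^{-1/2}\Sigma_\mu Q^{-1/2}$, so that $\kappa^{-1}I\preceq A\preceq\frac12I$. Define
$$a_t=Q^{1/2}(u_t-w_\mu),\qquad c_t=Q^{1/2}(v_t-w_\mu),\qquad d_t=a_t-c_t,$$
and let $\xi_t=Q^{-1/2}(g(u_t)-\Sigma u_t+h)$. The $\xi_t$ are martingale differences, because the batches are fresh. We have $\|A^{1/2}a_t\|=\|u_t-w_\mu\|_\mu$, $d_0=0$ and
$$c_{t+1}=a_t-Aa_t-\xi_t,\qquad d_{t+1}=d_t-Aa_t-\xi_t.\tag{6}$$

*The noise.* By (1), $(\langle u,X\rangle-Y)^2\le8+2\langle u-w_\mu,X\rangle^2$. With $(X,Y)$ independent of $u_t$, it follows that
$$\sigma_t^2:=\mathbb E\|A^{-1/2}\xi_t\|^2\le\frac1b\,\mathbb E\big[(\langle u_t,X\rangle-Y)^2\langle X,\Sigma_\mu^{-1}X\rangle\big]\le\frac{8\mathcal N(\mu)}b+\frac15\,\mathbb E\|A^{1/2}a_t\|^2.\tag{7}$$

*An energy inequality.* Let $V_t=\|A^{-1/2}d_t\|^2+\|c_t\|^2$. Expanding the squares and using $c_t=a_t-d_t$ gives
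$$\|A^{-1/2}(d_t-Aa_t)\|^2+\|a_t-Aa_t\|^2=V_t-\|d_t\|^2-\|A^{1/2}a_t\|^2+\|Aa_t\|^2 .$$
In expectation, the noise adds $\sigma_t^2+\mathbb E\|\xi_t\|^2$. Since $A\preceq\frac12I$,
$$\mathbb EV_{t+1}\le\mathbb EV_t-\tfrac12\mathbb E\|A^{1/2}a_t\|^2+\tfrac32\sigma_t^2 .$$
Summing over $t$ and using (7),
$$\mathbb EV_N+\sum_{t<N}\sigma_t^2\le V_0+\sum_{t<N}\Big(\tfrac52\sigma_t^2-\tfrac12\mathbb E\|A^{1/2}a_t\|^2\Big)\le V_0+\frac{20N\mathcal N(\mu)}b.$$

*Averaging.* Let $\bar a=Q^{1/2}(\bar u-w_\mu)$. Summing the second identity in (6) gives $NA\bar a=-d_N-\sum_{t<N}\xi_t$. Therefore
$$\mathbb E\|A^{1/2}\bar a\|^2\le\frac2{N^2}\Big(\mathbb EV_N+\sum_{t<N}\sigma_t^2\Big).$$
The claim follows from $V_0=\|c_0\|^2\le\kappa\|u_0-w_\mu\|_\mu^2$. ∎

## E Proof of Theorem 1

*Number of steps.* The runs of (5) take $\sum_jN_j\le KJ+2KL\le3KL$ steps. Preconditioning takes
$$\sum_{j<J_0}\lceil k_j/m\rceil\lesssim J+\frac{J^2}m+\frac{(\lambda L^2)^{-\nu}}m$$
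steps. By (3), the first and last terms are at most $L$. The same holds for the middle term if $m\ge J$. If $m<J$, then $L\ge(4^{\nu J}/J)^{1/(1+2\nu)}\gtrsim J^2$. The total is $O(L)$.

*Following the path.* Condition on the preconditioners and assume that they are all accurate. Then
$$2\Sigma_{\lambda_j}\preceq Q_j\preceq6\cdot4^{\max\{j-J_0,0\}}\,\Sigma_{\lambda_j},$$
so Proposition 2 applies to the $j$-th run with $2\kappa/N_j^2=12/K^2$. For $j\le J$ put
$$\epsilon_j=\mathbb E\|\hat w_j-w_{\lambda_j}\|_{\lambda_j}^2,\qquad\theta_j=4^{(s+1)(J-j)}\Big(\lambda^s+\frac{80\lambda^{-\nu}}{bL}\Big)\ge\lambda_j^s .$$
We prove $\epsilon_j\le\theta_j$ by induction. For $j\le0$, (1) gives $\epsilon_j\le1\le\lambda_j^s$.

Let $j\ge1$. The norm $\|\cdot\|_\mu$ increases with $\mu$. Hence Lemma 1 and Minkowski's inequality bound the error of the starting point:
$$\mathbb E\|\pi_j(\lambda_j)-w_{\lambda_j}\|_{\lambda_j}^2\le2\lambda_{j-q}^s+2\Lambda^2\max_{1\le i\le q}\epsilon_{j-i}\le2(1+\Lambda^2)\,4^{(s+1)q}\,\theta_j .$$
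Moreover $N_j\ge2^{j-J}L$, so $40\,\mathcal N(\lambda_j)/(N_jb)\le\theta_j/2$. Applying Proposition 2 conditionally on the earlier runs gives
$$\epsilon_j\le\frac{24(1+\Lambda^2)4^{(s+1)q}}{K^2}\,\theta_j+\frac{\theta_j}2\le\theta_j$$
for large $K$.

*The output.* Write $\pi=\pi_{J+1}(0)$ and $\pi^*=\pi^*_{J+1}(0)$. By Lemma 1, the induction and (1),
$$\mathcal E(\pi^*)\lesssim\lambda^s,\qquad\mathbb E\|\pi-\pi^*\|_\lambda^2\lesssim\theta_J,\qquad\|\pi^*\|\le\Lambda\lambda^{-1/2}.$$
If $\|\pi\|>1/\lambda$, then $\|\pi-\pi^*\|_\lambda\ge\lambda^{-1/2}-\Lambda\ge1$ for large $J$, while $\mathcal E(\hat w)=\mathcal E(0)\le1$. So in both cases of the output rule,
$$\mathcal E(\hat w)\le2\mathcal E(\pi^*)+2\|\pi-\pi^*\|_\lambda^2 ,$$
and the conditional risk is $\lesssim\theta_J$.

It remains to treat the event that some $P_j$ is not accurate. We always have $\mathcal E(\hat w)\le(1+1/\lambda)^2$. By Proposition 1, this event contributes at most $4\lambda^s$. ∎

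## F Lower Bound on the Number of Steps

Let $C_0$ be a large absolute integer, and put
$$p=4m,\qquad D=C_0mT,\qquad d=D-p.$$
Let $G$ be a $D\times d$ standard Gaussian matrix and $\mathcal K=\ker G^\top$. Almost surely $G$ is injective and $\dim\mathcal K=p$. We write $\Pi_W$ for the orthogonal projection onto a subspace $W$.

### F.1 Hiding a kernel

**Lemma 2.** *Consider a randomized procedure with $T$ rounds. In each round it asks for $G^\top w$ for up to $m$ vectors $w$ at once, and then for $Gz$ for up to $m$ vectors $z$. Finally it returns $\hat w\in\mathbb R^D$. If $C_0$ is large enough, then $\|\Pi_{\mathcal K}\hat w\|\le\frac12\|\hat w\|$ with probability at least $3/4$.*

*Proof.* Fix the random seed, and count $\hat w$ as a query of round $T+1$. Let $W_t$ be the span of the vectors $w$ asked in the first $t$ rounds. After round $t$, also reveal $Gz$ for all $z\in G^\top W_t$. Let $Z_t\supseteq G^\top W_t$ be the span of all vectors $z$ whose image has been revealed. Then $\dim W_t\le mt$ and $\dim Z_t\le2mt$.

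Given the history after round $t$, the block $\Pi_{W_t^\perp}G\,\Pi_{Z_t^\perp}$ is a standard Gaussian map from $Z_t^\perp$ to $W_t^\perp$. This follows by induction over the queries. In orthonormal bases determined by the history, a new query reveals at most one row or one column of the current block, and the other entries are independent of it.

Fix $0\le t\le T$, condition on the history, and drop the index $t$. Define
$$U=W^\perp\cap\big(G(Z\ominus G^\top W)\big)^\perp,\qquad\mathcal K'=U\cap(GZ^\perp)^\perp .$$
The space $U$ is determined by the history. Since $G$ is injective and maps $Z\ominus G^\top W$ into $W^\perp$,
$$\dim U=D-\dim W-\dim Z+\dim G^\top W,\qquad\text{so}\qquad D/2\le\dim U\le D-\dim Z .$$
The space $\mathcal K'$ is the orthogonal complement in $U$ of $d-\dim Z$ independent standard Gaussian vectors. It is therefore a uniformly distributed subspace of $U$, of dimension at most $p$.

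We claim that $\Pi_{W^\perp}\mathcal K\subseteq\mathcal K'$. Indeed, for $x\in\mathcal K$ and $z\perp G^\top W$,
$$\langle\Pi_{W^\perp}x,Gz\rangle=\langle G^\top x,z\rangle-\langle G^\top\Pi_Wx,z\rangle=0 .$$
This applies to every $z$ in $Z\ominus G^\top W$ and in $Z^\perp$, which proves the claim.

The space $V=W_{t+1}\ominus W_t$ is determined by the history, lies in $W^\perp$ and has dimension at most $m$. By the claim, $\|\Pi_V\Pi_{\mathcal K}\|\le\|\Pi_V\Pi_{\mathcal K'}\|$. Realize $\mathcal K'$ inside the range of a standard Gaussian map $\Gamma:\mathbb R^p\to U$. Then
$$\|\Pi_V\Pi_{\mathcal K'}\|\le\min\{1,\ \|\Pi_V\Gamma\|/s_{\min}(\Gamma)\}.$$
The restriction of $\Pi_V$ to $U$ is a contraction of rank at most $m$, so (H3) gives $\mathbb E\|\Pi_V\Gamma\|^2=O(m)$. It also gives $s_{\min}(\Gamma)\ge\sqrt D/2$ with probability at least $1-e^{-D/200}$. Hence $\mathbb E\|\Pi_V\Pi_{\mathcal K}\|^2\le C'm/D$ for an absolute constant $C'$.

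The spaces $V$ of the $T+1$ rounds are orthogonal and span $W_{T+1}$. Consequently
$$\mathbb E\|\Pi_{W_{T+1}}\Pi_{\mathcal K}\|^2\le\frac{C'm(T+1)}D\le\frac1{16}$$
for large $C_0$. Since $\hat w\in W_{T+1}$, Markov's inequality completes the proof. ∎

### F.2 Proof of Theorem 2

*A good event.* Fix a unit vector $e\in\mathbb R^D$, and let $G^+$ be the pseudoinverse of $G$. There is an absolute constant $C_1$ such that, with probability at least $3/4$,
$$\|G\|^2\le C_1D,\quad\|G^+\|^2\le\frac{C_1D}{p^2},\quad\|G^+e\|^2\le\frac{C_1}p,\quad\frac p{C_1D}\le\|\Pi_{\mathcal K}e\|^2\le\frac{C_1p}D.\tag{8}$$
All these bounds follow from Markov's inequality. For the first two, use (H3) and (H4). For the third, rotation invariance and (H4) give $\mathbb E\|G^+e\|^2=d/(D(p-1))$. For the last, $\|\Pi_{\mathcal K}e\|^2$ has the Beta$(p/2,d/2)$ law, with mean $p/D$, and its inverse has mean $(D-2)/(p-2)$.

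*The distribution.* Let $G_1,\dots,G_d$ be the columns of $G$, and let $G_0=\sqrt p\,e$. Put
$$\eta=\frac{D^{-1-1/\nu}}{1+C_1},\qquad\lambda=\frac{\eta p^2}D\asymp T^{-2}(mT)^{-1/\nu},\qquad y^2=c_0(d+1)\lambda^s,$$
where $y>0$ and the constant $c_0>0$ is chosen below. With $\iota$ uniform on $\{0,\dots,d\}$, define
$$X=\sqrt{\eta(d+1)}\;G_\iota,\qquad Y=y\,\mathbf 1\{\iota=0\}.$$
Then $\Sigma=\eta(p\,ee^\top+GG^\top)$. Let $u=\Pi_{\mathcal K}e/\|\Pi_{\mathcal K}e\|$. The range of $\Sigma$ is $\mathbb Ru\oplus\mathcal K^\perp$, and negative powers of $\Sigma$ are taken on this range. We have $Y=\langle w_*,X\rangle$ for
$$w_*=\frac{y}{\sqrt{\eta(d+1)p}\;\|\Pi_{\mathcal K}e\|}\;u .$$
Assume (8) from now on. Then $\|w_*\|^2\asymp c_0\lambda^{2r}$.

*The small eigenvalues.* For every $w\in\mathbb R^D$,
$$\Pi_{\mathcal K^\perp}w=(G^+)^\top G^\top w,\qquad\|\Pi_{\mathcal K}e\|\,\langle u,w\rangle=\langle e,w\rangle-\langle G^+e,G^\top w\rangle .$$
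Also $\langle w,\Sigma w\rangle=\eta(p\langle e,w\rangle^2+\|G^\top w\|^2)$. Combining these identities with (8) gives
$$\langle w,\Sigma w\rangle\gtrsim\lambda\big(\langle u,w\rangle^2+\|\Pi_{\mathcal K^\perp}w\|^2\big),\qquad\langle u,\Sigma u\rangle\lesssim\lambda.\tag{9}$$

*Membership in $\mathcal P$.* The operator $\Sigma$ has rank at most $D$ and norm at most $D^{-1/\nu}$. Hence $\mathcal N(x)\le D(\|\Sigma\|/x)^\nu\le x^{-\nu}$ for all $x>0$.

The $d+1$ values of $X$ are linearly independent and equally likely, so $\|\Sigma^{-1/2}X\|^2=d+1$. For $a\in\{0,r\}$ this gives $\|\Sigma^aX\|^2\le D^{1-(2a+1)/\nu}\le1$, because $\nu\le\alpha$.

Put $v_*=\Sigma^{-r}w_*$, so that $h=\Sigma^{1+r}v_*$. We have $\|v_*\|^2\lesssim\lambda^{-2r}\|w_*\|^2$. For $r\ge0$ this follows from the first part of (9). For $r<0$ it follows from the second part and Jensen's inequality, since $0<-2r<1$. A small enough $c_0$ thus ensures $\|v_*\|\le1$. Finally, $|Y|=|\langle v_*,\Sigma^rX\rangle|\le1$.

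*The risk.* Reveal to the method the indices $\iota$ of all its samples. They are independent of $G$ and determine the labels. The predictions at a query $w$ can be computed from $G^\top w$ and the known vector $e$. Any linear combination of the samples then takes one product $Gz$. Only the first $D$ coordinates of the queries and of the output matter, so Lemma 2 applies.

With probability at least $1/2$, both (8) and the conclusion of Lemma 2 hold. In that case, with $t=\langle u,\hat w\rangle$, we have $|t|\le\|\Pi_{\mathcal K}\hat w\|\le\|\Pi_{\mathcal K^\perp}\hat w\|$. Applying (9) to $\hat w-w_*$,
$$\mathcal E(\hat w)\gtrsim\lambda\big((t-\|w_*\|)^2+t^2\big)\ge\tfrac12\lambda\|w_*\|^2\gtrsim\lambda^s .$$
Averaging over $G$ shows that $\mathbb E[\mathcal E(\hat w)\mid G]\gtrsim\lambda^s$ for some $G$ satisfying (8). ∎

## G Proof of Corollary 1

*Lower bound.* Theorem 2 gives the second term. The first term is classical, and we verify it for our class. Let $\lambda=n^{-1/(s+\nu)}$, $d=\lfloor\lambda^{-\nu}\rfloor$ and $\delta=\lambda^{s/2}/4$. Take $X=\sqrt{\lambda d}\,e_\iota$, where $\iota$ is uniform on $\{1,\dots,d\}$ and the $e_i$ are orthonormal. For $\tau\in\{\pm1\}^d$, let $Y\in\{\pm1\}$ have conditional mean $\delta\tau_\iota$.

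Then $\Sigma=\lambda I_d$, $\|v_*\|=1/4$ and $\max\{\|X\|^2,\|\Sigma^rX\|^2\}=d\lambda^\alpha\le1$. Also $\mathcal N(x)\le d(\lambda/x)^\nu\le x^{-\nu}$. These distributions therefore lie in $\mathcal P$, and
$$\mathcal E(w)=\frac1d\sum_{i=1}^d\big(\sqrt{\lambda d}\,\langle w,e_i\rangle-\delta\tau_i\big)^2.$$
The laws of the sample under two sign vectors that differ in one place have Kullback–Leibler divergence at most $3n\delta^2/d\le3/8$. Assouad's lemma [T09, Theorem 2.12] gives a worst-case risk $\gtrsim\delta^2$ for every estimator.

*Upper bound.* Let $C_2L$ bound the number of steps in Theorem 1. For a constant $C_3\ge1$, put
$$\bar\lambda=\max\big\{n^{-1/(s+\nu)},\ C_3T^{-2}(mT)^{-1/\nu}\big\},$$
and choose $\lambda=4^{-J}\in[\bar\lambda,4\bar\lambda)$. If $J$ is below a constant threshold, then $\bar\lambda\gtrsim1$ and the output $0$ suffices. So assume that $J$ is large. By (3),
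$$L\le2\max\big\{(2+1/\nu)\log_4(mT),\ C_3^{-\nu/(1+2\nu)}\,T\big\}.$$
Thus $C_2L\le T$ when $C_3$ and $C$ are large and $T\ge C\log(2m)$. If $m=1$ and $T<C\log2$, the output $0$ again suffices.

Take $b=\lfloor n/(C_2L)\rfloor$. Since $n\ge\lambda^{-s-\nu}$ and $L\lesssim\lambda^{-\nu/(1+2\nu)}$,
$$n/L\gtrsim\lambda^{-s}\,\lambda^{-2\nu^2/(1+2\nu)}.$$
For large $J$ this gives $b\ge KJ\lambda^{-\alpha}$ and $bL\asymp n$. Theorem 1 now bounds the risk by a multiple of $\lambda^s+\lambda^{-\nu}/n\le2\lambda^s$, as required.

Statements (a) and (b) follow by comparing the two terms. For (c), necessity follows from Theorem 2. Sufficiency follows from Theorem 1 with $\lambda\asymp n^{-1/(s+\nu)}$ and the same choice of $b$. ∎

## H Auxiliary Technical Lemmata

**(H1)** ([T15, Theorem 7.7.1]; see [M17] for the passage to Hilbert spaces.) Let $\xi_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|\xi_i\|\le R$ and $\sum_i\mathbb E\xi_i^2\preceq V$. For $t\ge\|V\|^{1/2}+R/3$,
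$$\mathbb P\Big(\Big\|\sum_i\xi_i\Big\|>t\Big)\le8\,\frac{\operatorname{Tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Rt/3}\Big).$$

**(H2)** [KL17] Let $\hat S$ be the empirical second moment of $k$ independent centered Gaussian vectors in $\mathcal H$ with covariance $S$. For $t\ge1$, put $\gamma=(\operatorname{Tr}S+t\|S\|)/k$. With probability at least $1-e^{-t}$, the norm $\|\hat S-S\|$ is at most an absolute constant times $\sqrt{\|S\|\gamma}+\gamma$.

**(H3)** [DS01, Theorem II.13] Let $\Gamma$ be an $a\times a'$ standard Gaussian matrix with $a\ge a'$, and let $t\ge0$. Each of the events
$$\|\Gamma\|>\sqrt a+\sqrt{a'}+t,\qquad s_{\min}(\Gamma)<\sqrt a-\sqrt{a'}-t$$
has probability at most $e^{-t^2/2}$.

**(H4)** [HMT11, Proposition 10.2] Let $G$ be a $(d+p)\times d$ standard Gaussian matrix with $d,p\ge2$. Then
$$\mathbb E\|G^+\|_F^2=\frac d{p-1},\qquad\mathbb E\|G^+\|\le\frac{3\sqrt{d+p}}p .$$
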